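\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\truth}{\mathbf{true}}
\newcommand{\falsity}{\mathbf{false}}
\newcommand{\unt}{\mathbin{U}}
\newcommand{\fin}{\mathsf{fin}}
\newcommand{\hit}{\mathsf{hit}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\shift}{\mathsf{shift}}
\newcommand{\ans}{\mathsf{ans}}
\newcommand{\rig}{\mathsf{rig}}
\newcommand{\eql}{\mathsf{eq}}
\newcommand{\two}{\mathsf{two}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\dom}{\mathrm{dom}}

\title{A Triple Exponential Lower Bound for\\ CTL* Tableaux with Up-Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Traditional tableaux for the branching time logic CTL* are trees whose branches may loop back to ancestors. We show that this shape can force triple exponential size, one exponential more than is needed to decide the logic.

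For satisfiable formulas the bound holds for any such tableau which is itself a model. For unsatisfiable formulas it holds for refutations with locally sound rules whose labels are unsatisfiable conjunctions of path-quantified linear-time properties, over the atoms and quantified subformulas of the input. Cuts on arbitrary such properties, and any test on loops, are allowed. The same unsatisfiable formulas can be refuted in quadratic size in Reynolds's axiom system extended by a substitution rule.

We also show that a model of this shape may have to repeat one colour doubly exponentially often along a branch, while exhibiting only exponentially many colours.
\end{abstract}

\section{Introduction}
\label{sec:intro}

CTL* \cite{EH86} adds quantification over paths to the linear temporal logic PLTL. Its satisfiability problem is complete for double exponential time \cite{EJ88,VS85}. The reasoning methods now available for it include automata \cite{EJ88}, games \cite{FLL13}, an axiom system \cite{Rey01}, cyclic proofs \cite{ALM23} and tableaux \cite{Rey11,Rey13}.

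The tableaux of Reynolds \cite{Rey11,Rey13} are of the traditional kind. A tree is grown from the root, and a branch is finished by an up-link to one of its ancestors. The version in \cite{Rey13} is quick on many satisfiable formulas and much slower on some unsatisfiable ones. The upper bound given there is triple exponential, and the design of a better ``repetition checker'', to stop useless branches early, is left as the next task. It is natural to ask whether better loop tests, better repetition checks or richer labels could bring such tableaux down to double exponential size. The complexity of the logic does not rule this out.

In this paper we show that the obstacle is the shape itself. Let $n\geq 3$ and put
\[
N=2^n, \qquad K=\frac{2^N}{8N}=2^{2^n-n-3}.
\]
We give three families of formulas, each of length $O(n)$.

Our main result concerns an unsatisfiable formula $\psi_n$. We work with a liberal, semantic notion of refutation. A label may say that all paths, or that some path, has any linear-time property of the atoms and quantified subformulas of the input, and it may conjoin any number of these statements. Any locally sound rule may be used. Labels must be unsatisfiable, but no fulfilment test at all is imposed on loops. We prove that every refutation of $\psi_n$ has more than $K$ nodes, and that every tree-shaped one has at least $2^K$ nodes (Theorem~\ref{thm:ref}). Yet $\neg\psi_n$ has a proof of size $O(n^2)$ in the axiom system of \cite{Rey01} with a rule for substituting state formulas for atoms (Theorem~\ref{thm:short}). So three exponentials separate these two styles of reasoning.

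The second formula, $\phi_n$, is satisfiable, but all its tree-shaped models have at least $2^K$ nodes (Theorem~\ref{thm:sat}). This applies to every successful tableau of \cite{Rey13}, whatever repetition checker or heuristic was used to find it. Both bounds survive the sharing of subtableaux, as long as the target of each up-link lies on every route from the root to its source. Allowing $k$ unrestricted links lowers them only to $2^{K-k}$.

The third formula, $\chi_n$, bears directly on repetition checking. Its models exhibit only $O(2^n)$ colours, but in any model which is a tree with up-links some colour recurs doubly exponentially often on one branch (Theorem~\ref{thm:rep}).

The difficulty in the main result is that a refutation may split into cases on arbitrary facts about the future. What a node knows about the past can then depend on what is yet to happen, so we cannot simply count the situations which nodes must tell apart. Instead we show that a small tree-shaped graph can be searched according to a fixed timetable, and we construct, backwards in time, a sequence of events which defeats the timetable.

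Sections~\ref{sec:syn} and \ref{sec:tab} define the logic and the tableaux, and section~\ref{sec:ex} introduces the formulas. Section~\ref{sec:sweep} contains the combinatorics, from which the lower bounds follow in section~\ref{sec:lower}. The short proof is in section~\ref{sec:short} and repetition is treated in section~\ref{sec:rep}. Upper bounds and related work are discussed in section~\ref{sec:comp}.

\section{Syntax and Semantics}
\label{sec:syn}

A \emph{structure} is a triple $M=(S,R,g)$ in which $R$ is a total relation on the set $S$ of states and $g$ assigns a set of atoms to each state. A \emph{fullpath} is an infinite $R$-sequence $\sigma=\sigma_0\sigma_1\ldots$, and $\sigma_{\geq i}$ is its suffix from $\sigma_i$. Formulas are built from atoms and $\truth$ by $\neg$, $\wedge$, $X$, $U$ and $A$. The Boolean clauses are as usual, and
\begin{center}
\begin{tabular}{lll}
$M,\sigma\models p$ & iff & $p\in g(\sigma_0)$;\\
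$M,\sigma\models X\alpha$ & iff & $M,\sigma_{\geq1}\models\alpha$;\\
$M,\sigma\models \alpha\unt\beta$ & iff & for some $i$, $M,\sigma_{\geq i}\models\beta$ and $M,\sigma_{\geq j}\models\alpha$ for all $j<i$;\\
$M,\sigma\models A\alpha$ & iff & $M,\tau\models\alpha$ for all fullpaths $\tau$ with $\tau_0=\sigma_0$.
\end{tabular}
\end{center}
We write $F\alpha$ for $\truth\unt\alpha$, $G\alpha$ for $\neg F\neg\alpha$ and $E\alpha$ for $\neg A\neg\alpha$. A \emph{state formula} is a Boolean combination of atoms, $\truth$ and formulas $A\alpha$. Its truth depends only on $\sigma_0$. In the length $|\alpha|$ each atom counts as one symbol.

As in \cite{Rey13}, the \emph{actual $\phi$-hue} of a fullpath records which subformulas of $\phi$ it satisfies. The \emph{actual $\phi$-colour} of a state is the set of the hues of the fullpaths from it.

\section{Tableaux}
\label{sec:tab}

We describe the shape of a tableau first, and then what it must establish.

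\subsection{Shape}

Graphs are finite and directed, and $|D|$ is the number of nodes of $D$. In a rooted graph all nodes are reachable from the root. A \emph{tree with up-links} is a rooted tree together with some edges from nodes to their ancestors, a node being one of its own ancestors.

We can allow a little more. Say that $h$ \emph{dominates} $t$ if every walk from the root to $t$ visits $h$, and let $\dom(h)$ be the set of nodes which $h$ dominates. Domination is a partial order, and an edge from outside $\dom(h)$ can enter $\dom(h)$ only at $h$.

\begin{definition}[tree-shaped]
A rooted graph is \emph{tree-shaped} if every non-empty strongly connected set of nodes has a member which dominates the whole set. After adding $k$ arbitrary edges to such a graph, we call it \emph{tree-shaped with $k$ cross-links}.
\end{definition}

Trees with up-links are tree-shaped. To see this, take a member $h$ of least depth in a strongly connected set. A walk from $h$ within the set cannot leave the subtree of $h$, and $h$ dominates that subtree. In general, tree-shaped graphs are the reducible flow graphs \cite{HU74}: acyclic graphs with added edges from nodes to their dominators. Thus subtableaux may be shared.

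A successfully finished tableau for $\phi$ in the sense of \cite{Rey13} is a tree with up-links. The soundness proof there puts a valuation on its nodes under which $\phi$ holds at the root. We need nothing else about successful tableaux, so in the satisfiable case we just speak of tree-shaped models.

\subsection{Refutations}

Consider an input $A\theta$. This loses no generality, as $\phi$ is satisfiable iff $AE\phi$ is. A tableau rule treats a quantified subformula as an atom until the time comes to unfold it. The next definitions make this precise.

The \emph{basic formulas} are the atoms of $\theta$ and its subformulas of the form $A\alpha$. Let $\Sigma$ be the alphabet of all sets of basic formulas. Every subformula of $\theta$ can be evaluated on a word in $\Sigma^\omega$ as a PLTL formula, by looking up basic formulas in the letters.

A \emph{quasi-structure} is like a structure, except that $g$ maps states to $\Sigma$. The \emph{traces} from a state $x$ are the words $g(\sigma_0)g(\sigma_1)\ldots$ given by fullpaths from $x$. Call $x$ \emph{honest} if, for each basic $A\alpha$, we have $A\alpha\in g(x)$ iff all traces from $x$ satisfy $\alpha$. Call $x$ \emph{trusted} if it and all its successors are honest. A quasi-structure is honest if all its states are. Honest quasi-structures are just ordinary structures with the true values of the quantified subformulas written in.

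A \emph{label} is a finite set of \emph{blocks} $AH$ and $EH$, where each $H$ is an arbitrary subset of $\Sigma^\omega$. A state satisfies $AH$ if all its traces are in $H$, and $EH$ if one of them is. It satisfies a label if it satisfies each block. We identify a formula with the set of words satisfying it.

\begin{definition}[refutation]
\label{def:ref}
A \emph{refutation} of $A\theta$ is a rooted graph in which each node $t$ has a label $\Gamma_t$ and is either \emph{static} or a \emph{step}, subject to the following conditions. In T2 and T3, $x$ ranges over the trusted states of all quasi-structures.
\begin{itemize}
\item[T1)] The label of the root is $\{A\theta\}$.
\item[T2)] If $t$ is static and $x$ satisfies $\Gamma_t$, then $x$ satisfies $\Gamma_u$ for some successor $u$ of $t$.
\item[T3)] If $t$ is a step and $x$ satisfies $\Gamma_t$, then some successor of $x$ satisfies $\Gamma_u$ for some successor $u$ of $t$.
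\item[T4)] Every cycle contains a step.
\item[T5)] No label $\Gamma_t$ is satisfied in an honest quasi-structure.
\end{itemize}
\end{definition}

T2 and T3 are what we mean by local soundness. They admit the usual unfolding rules, weakening, any linear-time inference within blocks, and the cut which branches on $AH$ and $E(\Sigma^\omega\setminus H)$ for any $H$. A node with no successors is a local contradiction. A branch which is abandoned because its label repeats that of an ancestor, at least one step earlier, ends in a static node with an up-link. Distinct nodes may have the same label, so they may also carry histories or automaton states.

A real calculus needs some test on loops to ensure T5. We assume only the outcome, so the lower bound does not depend on the test. For example, take a finite-state winning strategy for the refuting player in the game of \cite{FLL13}, from the configuration $A\theta$ onwards. Configurations there are sets of blocks and literals, and the rules satisfy T2 and T3 by inspection. T4 is Lemma~10 of that paper, and T5 comes from completeness of the game. The definition is also meant to cover cyclic proofs such as those of \cite{ALM23}, read with each hypersequent negated.

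There are two limits to note. Labels cannot put new quantified formulas under temporal operators. Also, a branch cannot be dropped for free because its label is dealt with elsewhere: that counts as a cross-link. We do not claim that a failed run of the backtracking search of \cite{Rey13}, which revises labels as it goes, is literally a refutation. That system is covered by our result on models.

\section{The Example Formulas}
\label{sec:ex}

Our formulas describe a memory of $N$ one-bit cells, using atoms $a_1,\ldots,a_n$, $w$, $r$ and $s$. The values of $a_1,\ldots,a_n$ at a position form its \emph{address}. A position where $s$ holds is a \emph{stop}, and the positions before the first stop are \emph{accesses}. An access at position $i$ writes the value of $w$ at $i$ to its address. Its \emph{answer}, the value of $r$ at $i+1$, is supposed to be the old content of that cell.

A \emph{fault at address $c$} is a pair of consecutive accesses to $c$ such that the answer of the second differs from the bit written by the first. A short formula can check one address for faults, namely the address of the first stop. For formulas $\beta$ and $\gamma$ put
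\begin{align*}
\fin(\beta)&=\neg s\unt(s\wedge\beta),\\
\hit&=\textstyle\bigwedge_{j\leq n}(a_j\leftrightarrow\fin(a_j)),\\
\nxt_\gamma(\beta)&=\neg\gamma\unt(\gamma\wedge\neg s\wedge X\beta),\\
\err_\gamma&=\neg s\unt\Big(\gamma\wedge\neg s\wedge\big((w\wedge X\nxt_\gamma(\neg r))\vee(\neg w\wedge X\nxt_\gamma(r))\big)\Big),\\
\err&=Fs\wedge\err_{\hit}.
\end{align*}

\begin{lemma}
\label{lem:err}
A fullpath satisfies $\err$ iff it has a stop, and has a fault at the address of its first stop. In particular, positions after the first stop do not affect $\err$.
\end{lemma}
\begin{proof}
Let the first stop be at $k$, with address $c$. At positions up to $k$, $\hit$ says that the address is $c$, and it holds at $k$. So at these positions $\nxt_{\hit}(\beta)$ says that there is an access to $c$ now or later, and that $\beta$ holds just after the first one. Hence $\err_{\hit}$ describes a fault at $c$.
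\end{proof}

The unsatisfiable formula says that both answers are always available, and that every fullpath is nevertheless caught in a fault:
\[
\psi_n=A\theta_n,\qquad \theta_n=\err\wedge G(EXr\wedge EX\neg r).
\]
It has no model, as we could follow a fullpath which always gives the right answer.

The satisfiable formula asks for a working memory. Let $\shift=\bigwedge_{j<n}(a_j\leftrightarrow Xa_{j+1})$, and let $\Lambda$ consist of the eight conjunctions of literals which fix the values of $s$, $a_1$ and $w$. Put
\[
\phi_n=A\Big(\neg s\wedge\neg\err\wedge G\big(\shift\wedge\textstyle\bigwedge_{\lambda\in\Lambda}EX\lambda\big)\Big).
\]
It has the following \emph{standard model}. A state consists of a valuation of the atoms and a map $f$ from addresses to bits. If its address is $c$, its successors are all the states in which the address obeys $\shift$, the value of $r$ is $f(c)$, and the map is $f$ updated at $c$ with the bit just written. No fullpath has a fault, so $\phi_n$ holds wherever $s$ is false. There are $2^{N+n+3}$ states.

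Finally, fix a sequence of addresses $(d_i)_{i\in\mathbb Z}$ which obeys $\shift$, has period $N$, and contains each address once per period. This is a de Bruijn cycle \cite{dB46}.

\section{Sweeping a Tableau}
\label{sec:sweep}

In this section we show that small tree-shaped graphs are easy to search, and that graphs which remember the last $N$ bits of a stream are not.

\begin{definition}[sweep]
A \emph{timed walk} of duration $m$ is a finite walk cut into consecutive non-empty pieces $W_1,\ldots,W_m$. A \emph{sweep} of $D$ is a sequence $F_1,\ldots,F_m$ of sets of nodes, with $m\geq1$, such that for every timed walk of duration $m$ in $D$ some $W_i$ meets $F_i$. Its \emph{width} is $\max_i|F_i|$. Let $\sw(D)$ be the least width of a sweep of $D$.
\end{definition}

Clearly $\sw(D)\leq|D|$, and $\sw$ does not increase when we pass to a subgraph. This is a version of the search game for directed path-width \cite{Bar06}. The next lemma adapts a standard separator argument \cite{Gru12}.

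\begin{lemma}
\label{lem:sweep}
If $D$ is tree-shaped with $k$ cross-links then $\sw(D)\leq k+1+\log_2|D|$. If $D$ is a tree with up-links whose branches have at most $l$ nodes then $\sw(D)\leq l$.
\end{lemma}
\begin{proof}
We use two facts about arbitrary graphs.

(a) $\sw(D)\leq1+\sw(D-t)$ for any node $t$. Just add $t$ to every set in a sweep of $D-t$.

(b) $\sw(D)$ is at most the largest value of $\sw$ on a strongly connected component. List the components as $C_1,\ldots,C_p$ so that no edge leads to an earlier one, and concatenate their sweeps in this order. Suppose a timed walk is never caught. We claim that at the end of the $j$th sweep it is in a component later than $C_j$. By induction it avoids $C_1,\ldots,C_{j-1}$ during that sweep, and it cannot stay in $C_j$ throughout. So it reaches a later component and cannot return. For $j=p$ this is absurd.

Now let $D$ be tree-shaped. We show by induction on $|C|$ that $\sw(C)\leq1+\log_2|C|$ for each non-empty strongly connected set $C$. Choose $h$ with $\dom(h)$ minimal subject to $|\dom(h)\cap C|>|C|/2$. The root satisfies this condition, so $h$ exists. Let $C'$ be a component of $C-h$. As $\dom(h)$ is entered only at $h$, the set $C'$ is either disjoint from $\dom(h)$ or contained in it. In the first case $|C'|<|C|/2$. In the second, some $h'\in C'$ has $C'\subseteq\dom(h')\subsetneq\dom(h)$, so $|C'|\leq|C|/2$ by minimality. Facts (a) and (b) complete the induction, and (b) gives the bound for $D$. If there are cross-links, first delete their targets using (a).

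For the second claim, deleting the root leaves disjoint trees with up-links and shorter branches. Apply (a), (b) and induction on $l$.
\end{proof}

For a binary word $v=v_0\ldots v_{L-1}$ write $v[i,j)$ for $v_i\ldots v_{j-1}$. Imagine that at each position someone sees the whole future of $v$ and makes $2K$ guesses at the preceding $N$ bits. We show that all the guesses can be wrong. The counting method is a familiar one from pattern avoidance \cite{Mil12,Ros20}.

\begin{lemma}
\label{lem:avoid}
Let $L\geq N$. For each $i$ with $N\leq i\leq L$ and each $y\in\{0,1\}^{L-i}$, let $B(i,y)\subseteq\{0,1\}^N$ have at most $2K$ elements. Then some $v\in\{0,1\}^L$ has $v[i-N,i)\notin B(i,v[i,L))$ for all these $i$.
\end{lemma}
\begin{proof}
Call $v_j\ldots v_{L-1}$ \emph{good} if it meets the requirement for all $i\geq j+N$. Let $b_l$ be the number of good words of length $l$, and let $\mu=2(1-1/N)$. We show by induction that $b_{l+1}\geq\mu b_l$ for $l<L$. As $b_0=1$, this gives $b_L>0$.

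If $l+1<N$ then $b_{l+1}=2b_l$. Otherwise, prefix a bit to a good word of length $l$. The result fails to be good only if it is a member of some $B(i,y)$ followed by $y$, where $y$ is good and has length $l+1-N$. So, using the induction hypothesis,
\[
b_{l+1}\;\geq\;2b_l-2K\,b_{l+1-N}\;\geq\;\big(2-2K/\mu^{N-1}\big)\,b_l .
\]
Since $(1-1/N)^{N-1}>1/4$ we have $\mu^{N-1}>2^N/8=NK$. Thus the last factor is at least $2-2/N=\mu$.
\end{proof}

\begin{lemma}
\label{lem:memory}
Let $D$ be a graph. Suppose that for every $m\geq1$, with $L=m+2N$, there are sets $P(t,i,y)\subseteq\{0,1\}^N$, for nodes $t$, times $N\leq i<N+m$ and words $y\in\{0,1\}^{L-i}$, such that:
\begin{itemize}
\item[P1)] each $P(t,i,y)$ has at most two elements; and
\item[P2)] for each $v\in\{0,1\}^L$ there is a timed walk $W_N,\ldots,W_{N+m-1}$ such that, whenever $t$ is on $W_i$, we have $v[i-N,i)\in P(t,i,v[i,L))$.
\end{itemize}
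Then $\sw(D)>K$.
\end{lemma}
\begin{proof}
Suppose that there is a sweep of width at most $K$, and index it as $F_N,\ldots,F_{N+m-1}$. Let $B(i,y)=\bigcup_{t\in F_i}P(t,i,y)$ for $i<N+m$, and let $B(i,y)$ be empty for larger $i$. Take $v$ from Lemma~\ref{lem:avoid}. In the timed walk given by P2, no $W_i$ meets $F_i$. This is a contradiction.
\end{proof}

\section{The Lower Bounds}
\label{sec:lower}

We begin with models, where knowledge of the future plays no part.

\begin{theorem}
\label{thm:sat}
Every finite model $M$ of $\phi_n$ has $\sw(M)>K$. If $M$ is tree-shaped with $k$ cross-links then it has at least $2^{K-k}$ states. In particular, every successfully finished tableau for $\phi_n$ in the sense of \cite{Rey13} has at least $2^K$ nodes.
\end{theorem}
\begin{proof}
Let $\phi_n$ hold at $x$. By rotating the de Bruijn cycle we may assume that $x$ has address $d_{-1}$. For each $v\in\{0,1\}^L$ there is a path $x,x_0,\ldots,x_{L-1}$ without stops on which $x_i$ has address $d_i$ and writes $v_i$. Let $P(t,i,y)$, regardless of $y$, be the set of the words $v[i-N,i)$ for which there is such a path with $x_i=t$. Then P2 holds, with $W_i$ consisting of $x_i$ alone.

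Suppose that two such paths have $x_i=t$ but write different bits at some time $p$ with $i-N\leq p<i$. Cut both at time $i$ and give them a common continuation, as follows. Follow the addresses $d_j$ without stopping until time $p+N+1$. Then use $n$ more steps to shift in the address $d_p$, stopping at the last of them, and continue arbitrarily. On both fullpaths, $p$ and $p+N$ are consecutive accesses to $d_p$, and the second gets the same answer on both. So one of the fullpaths has a fault at $d_p$ and satisfies $\err$, contrary to $\phi_n$.

Thus P1 holds. Apply Lemmas~\ref{lem:memory} and \ref{lem:sweep}.
\end{proof}

For refutations we use quasi-structures which look like models of $\psi_n$ until very late. Two of them can be merged so that each supplies the answers which the other withholds.

\begin{theorem}
\label{thm:ref}
Every refutation $D$ of $\psi_n$, in the sense of Definition~\ref{def:ref}, has $\sw(D)>K$, and so has more than $K$ nodes. If $D$ is tree-shaped with $k$ cross-links then it has at least $2^{K-k}$ nodes.
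\end{theorem}
\begin{proof}
Fix $m\geq1$ and $L=m+2N$. By Lemmas~\ref{lem:memory} and \ref{lem:sweep} it is enough to find sets satisfying P1 and P2.

\medskip\noindent\emph{The quasi-structures.}
Let $v\in\{0,1\}^L$. Think of a binary word $u=r_1\ldots r_l$ as a sequence of answers. Say that $u$ \emph{errs at $j$} if $N\leq j<\min(l,L)$ and $r_{j+1}\neq v_{j-N}$. Say that $u$ is \emph{clean} for $v$ if it errs nowhere.

The states of $M_v$ are all the finite binary words except the clean ones of length at least $L$. The successors of a state are those of its one-bit extensions which are states. A clean word of length $L-1$ has just one successor, the one which errs at $L-1$. Every other state has two. The letter of a state $u$ of length $l$ is as follows.
\begin{itemize}
\item The value of $r$ is the last bit of $u$, and is false if $l=0$.
\item If $l<L$ then $s$ is false, the address is $d_l$, and $w$ has value $v_l$.
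\item If $l\geq L$ then $s$ is true, $w$ is false, and the address is $d_j$ for the least $j$ at which $u$ errs.
\item Neither of the quantified basic formulas, $A\neg Xr$ and $A\neg X\neg r$, is in the letter.
\end{itemize}
By the last clause all traces satisfy $G(EXr\wedge EX\neg r)$. By Lemma~\ref{lem:err} all traces from the empty word satisfy $\err$. So the empty word satisfies the label $\{A\theta_n\}$.

With letters of this kind, a state is honest iff it has a successor with $r$ and a successor without $r$. So the only dishonest states of $M_v$ are the clean words of length $L-1$.

Let $P(t,i,y)$ be the set of words $v[i-N,i)$ such that $v[i,L)=y$ and some state of length $i$ in $M_v$ satisfies $\Gamma_t$.

\medskip\noindent\emph{Proof of P2.}
We move through $D$ and $M_v$ together, so that the current state always satisfies the label of the current node. By T1 we can start at the root and the empty word. States of length at most $L-3$ are trusted. While we are at such a state, T2 lets us move on from a static node keeping the state, and T3 lets us move on from a step with a state which is one bit longer. By T4 we visit only finitely many nodes with each state. Let $W_i$ be the sequence of nodes visited while the state has length $i$. As $N+m-1=L-N-1\leq L-3$, this gives the timed walk required.

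\medskip\noindent\emph{Proof of P1.}
Suppose that $P(t,i,y)$ has three elements. Then two of them are witnessed by states with the same last bit. So there are words $v,v'$ ending in $y$, and states $u$ of $M_v$ and $u'$ of $M_{v'}$, such that:
\begin{itemize}
\item $u$ and $u'$ have length $i$, have the same last bit, and both satisfy $\Gamma_t$; and
\item $v_p\neq v'_p$ for some $p$ with $i-N\leq p<i$.
\end{itemize}
For every word $z$ of length at most $L-1-i$, the states $uz$ of $M_v$ and $u'z$ of $M_{v'}$ exist and have the same letter. Moreover,
\begin{equation}
\label{eq:clean}
\text{if $|z|=L-1-i$ then $uz$ is not clean for $v$, or $u'z$ is not clean for $v'$.}
\end{equation}
Indeed, $i<p+N+1\leq i+N\leq L-1$. So the answer $r_{p+N+1}$ is a bit of $z$, and it cannot equal both $v_p$ and $v'_p$.

Let $Z$ and $Z'$ be the sets of traces from $u$ and from $u'$. All these traces begin with the same letter. Form a quasi-structure $Q$ whose states are the non-empty finite prefixes of words in $Z\cup Z'$. Each is labelled by its last letter, and its successors are its one-letter extensions in $Q$.

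The traces from the root of $Q$ are exactly the words in $Z\cup Z'$. For any such trace has infinitely many of its prefixes from just one of $Z$ and $Z'$, and then belongs to that set by K\"onig's lemma. A block $AH$ in $\Gamma_t$ has $Z\cup Z'\subseteq H$, and a block $EH$ in $\Gamma_t$ has $H\cap Z\neq\emptyset$. So the root of $Q$ satisfies $\Gamma_t$.

Each state of $Q$ is the sequence of letters along a path from $u$ in $M_v$ or from $u'$ in $M_{v'}$. If this path ends at an honest state, then the state of $Q$ has successors with and without $r$, and is honest. Otherwise, say, the path ends at a clean word $uz$ of length $L-1$ in $M_v$. Then the path from $u'$ to $u'z$ has the same letters, and by (\ref{eq:clean}) it ends at an honest state. So again the state of $Q$ is honest.

Thus $\Gamma_t$ is satisfied in an honest quasi-structure, contrary to T5.
\end{proof}

\section{A Short Axiomatic Proof}
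\label{sec:short}

We now show that $\psi_n$ is easy to refute by other means. Let $\mathcal H$ be the Hilbert system of \cite{Rey01} together with the rule
\begin{center}
SUB: from $\alpha$ infer the result of replacing an atom throughout $\alpha$ by a state formula.
\end{center}
The rule is sound, because in any structure we can revalue the atom to agree with the state formula. A proof is a sequence of formulas, so a line may be used more than once.

We need two facts about the system of \cite{Rey01}. It is complete for CTL*. Also, it contains complete systems for PLTL and for the S5 modality $A$, as schemes and rules which apply to arbitrary formulas. So each of the following takes a bounded number of lines in $\mathcal H$:
\begin{itemize}
\item deriving a fixed CTL* validity, with state formulas in place of its atoms; and
\item making a fixed PLTL or S5 inference, with arbitrary formulas in place of its atoms.
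\end{itemize}
If the formulas inserted have length $O(n)$ then so do these lines.

The idea is that the right answer need not be remembered. In a supposed model of $\psi_n$ it could be read off from the future. Put
\[
I_\gamma(\beta)=A\big(\fin(\gamma)\rightarrow\err_\gamma\vee\nxt_\gamma(\beta)\big).
\]
The next lemma deals with a single cell, marked by an atom $p$. It does not depend on $n$.

\begin{lemma}
\label{lem:cell}
For atoms $p$ and $q$, the following is valid:
\[
A(\fin(p)\rightarrow\err_p)\;\wedge\;AG\big(p\rightarrow(q\leftrightarrow I_p(\neg r))\big)\;\wedge\;G(q\leftrightarrow Xr)\;\rightarrow\;\neg\fin(p).
\]
\end{lemma}
\begin{proof}
Suppose that $\sigma$ satisfies the three premises and $\fin(p)$, with its first stop at $k$. We show by induction on $i\leq k$ that $I_p(r)$ or $I_p(\neg r)$ holds at $\sigma_i$. For $i=0$ this follows from the first premise.

Let $i<k$. If $\tau$ is a fullpath from $\sigma_{i+1}$ satisfying $\fin(p)$, then $\sigma_i\tau$ also satisfies $\fin(p)$. If $p$ is false at $\sigma_i$ then $\err_p$ and $\nxt_p(\beta)$ pass from $\sigma_i\tau$ to $\tau$. So $I_p(\beta)$ passes from $\sigma_i$ to $\sigma_{i+1}$.

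Suppose instead that $p$ holds at $\sigma_i$. If $q$ holds there, we have $I_p(\neg r)$ at $\sigma_i$ and $r$ at $\sigma_{i+1}$. If not, then $I_p(\neg r)$ fails, so we have $I_p(r)$ at $\sigma_i$ and $\neg r$ at $\sigma_{i+1}$. In both cases $I_p(\beta)$ holds at $\sigma_i$ for a $\beta$ which is false at $\sigma_{i+1}$. So for each $\tau$ as above, $\sigma_i\tau$ falsifies $\nxt_p(\beta)$ and must satisfy $\err_p$. Hence $\tau$ satisfies $\err_p\vee\nxt_p(\beta')$, where $\beta'$ is $\neg r$ if $w$ holds at $\sigma_i$ and is $r$ otherwise. Thus $I_p(\beta')$ holds at $\sigma_{i+1}$.

Both $s$ and $p$ hold at $\sigma_k$. So fullpaths from $\sigma_k$ satisfy $\fin(p)$, but satisfy neither $\err_p$ nor any $\nxt_p(\beta)$. This is a contradiction.
\end{proof}

It remains to apply the lemma to all $2^n$ cells at once.

\begin{theorem}
\label{thm:short}
The formula $\neg\psi_n$ has a proof in $\mathcal H$ with $O(n)$ lines, each of length $O(n)$.
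\end{theorem}
\begin{proof}
Take new atoms $c_1,\ldots,c_n$ to name an address. For $0\leq k\leq n$ put
\[
\rig_k=\bigwedge_{j\leq k}(AGc_j\vee AG\neg c_j),\qquad
\eql_k=\bigwedge_{j\leq k}(a_j\leftrightarrow c_j),\qquad
\hit_k=\bigwedge_{j\leq k}(a_j\leftrightarrow\fin(a_j)),
\]
so that $\hit_n=\hit$. The answers will be chosen by the state formula
\[
\ans=A\big(Fs\wedge\hit\rightarrow\err_{\hit}\vee\nxt_{\hit}(\neg r)\big),
\]
which does not mention any $c_j$.

\medskip\noindent\emph{Step 1: comparing addresses.}
Let $\two(\alpha,\beta,\gamma)$ be the Boolean formula saying that any two of its arguments imply the third. For $k=0,\ldots,n$ in turn we derive
\begin{equation}
\label{eq:two}
\rig_k\rightarrow AG\big(\rig_k\wedge(Fs\rightarrow\two(\eql_k,\hit_k,\fin(\eql_k)))\big).
\end{equation}
The case $k=0$ is a fixed validity. For the next case use the fixed validity
\[
(AGc\vee AG\neg c)\rightarrow AG\Big((AGc\vee AG\neg c)\wedge\big(Fs\rightarrow\two(a\leftrightarrow c,\;a\leftrightarrow\fin(a),\;\fin(a\leftrightarrow c))\big)\Big).
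\]
Here the three arguments are the three equalities between the present value of $a$, its value at the first stop, and the constant $c$. Combine this with the previous case, using the fact that $\fin$ distributes over $\wedge$ and the tautology
\[
\two(\alpha,\beta,\gamma)\wedge\two(\alpha',\beta',\gamma')\rightarrow\two(\alpha\wedge\alpha',\beta\wedge\beta',\gamma\wedge\gamma').
\]

\medskip\noindent\emph{Step 2: the named cell.}
Write $\eql$ for $\eql_n$. Since $\fin(\eql)$ implies $Fs$, (\ref{eq:two}) gives
\begin{equation}
\label{eq:agree}
\rig_n\rightarrow AG\big(\fin(\eql)\rightarrow(\hit\leftrightarrow\eql)\big),
\qquad
\rig_n\wedge\eql\rightarrow\big((Fs\wedge\hit)\leftrightarrow\fin(\eql)\big).
\end{equation}
We also have the PLTL validity
\[
G\big(\fin(p)\rightarrow(q\leftrightarrow p)\big)\wedge\fin(p)\rightarrow
(\err_q\leftrightarrow\err_p)\wedge\big(\nxt_q(\neg r)\leftrightarrow\nxt_p(\neg r)\big).
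\]
Indeed, its premises make $p$ and $q$ agree up to the first stop and make both true there, so their later values do not matter. Use it with $\eql$ for $p$ and $\hit$ for $q$. With (\ref{eq:agree}) this gives
\begin{equation}
\label{eq:first}
\rig_n\wedge\psi_n\rightarrow A(\fin(\eql)\rightarrow\err_{\eql}).
\end{equation}
It also shows that $\rig_n\wedge\eql$ implies the equivalence of the formulas under the leading $A$ in $\ans$ and in $I_{\eql}(\neg r)$. Now $\rig_n\wedge\eql\rightarrow A(\rig_n\wedge\eql)$ is an instance of $p\rightarrow Ap$. So S5 reasoning gives $\rig_n\wedge\eql\rightarrow(\ans\leftrightarrow I_{\eql}(\neg r))$. Generalising by $G$ and $A$, and using $\rig_n\rightarrow AG\,\rig_n$ from (\ref{eq:two}), we get
\begin{equation}
\label{eq:second}
\rig_n\rightarrow AG\big(\eql\rightarrow(\ans\leftrightarrow I_{\eql}(\neg r))\big).
\end{equation}
Substitute the state formulas $\eql$ and $\ans$ for $p$ and $q$ in Lemma~\ref{lem:cell}. With (\ref{eq:first}) and (\ref{eq:second}) we obtain the case $k=n$ of
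\begin{equation}
\label{eq:star}
\rig_k\wedge\psi_n\wedge G(\ans\leftrightarrow Xr)\rightarrow\neg\fin(\eql_k).
\end{equation}

\medskip\noindent\emph{Step 3: removing the name.}
Given (\ref{eq:star}) for some $k>0$, apply SUB to it twice, once with $\truth$ and once with $\falsity$ for $c_k$. In each result the last conjunct of $\rig_k$ has become a fixed validity and can be dropped. The fixed validity
\[
\fin(p)\rightarrow\fin(p\wedge(a\leftrightarrow\truth))\vee\fin(p\wedge(a\leftrightarrow\falsity)),
\]
with $\eql_{k-1}$ for $p$ and $a_k$ for $a$, then yields (\ref{eq:star}) for $k-1$.

\medskip\noindent\emph{Step 4: the contradiction.}
As $\psi_n$ implies $\fin(\truth)$, the case $k=0$ gives $\psi_n\rightarrow\neg G(\ans\leftrightarrow Xr)$. Since $\psi_n$ begins with $A$, we get $\psi_n\rightarrow A\neg G(\ans\leftrightarrow Xr)$. On the other hand,
\[
AG(EXr\wedge EX\neg r)\rightarrow EG(q\leftrightarrow Xr)
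\]
is a fixed validity. With $\ans$ for $q$ it gives $\psi_n\rightarrow EG(\ans\leftrightarrow Xr)$. Hence $\neg\psi_n$.

Steps 1 and 3 take a bounded number of lines for each $k$, and steps 2 and 4 take a bounded number in all. Every formula inserted has length $O(n)$.
\end{proof}

\section{Repetition of Colours}
\label{sec:rep}

One might hope that long branches are needed only when there are many colours to work through. A repetition checker could then stop a branch once a colour had recurred a moderate number of times. We show that this is not so, by hiding the contents of the memory from the colours.

Take a new atom $o$, which allows the memory's answer to be overridden. Put
\begin{align*}
\chi_n=A\Big(&G\big(\shift\wedge\textstyle\bigwedge_{\lambda\in\Lambda}(EX(\lambda\wedge\neg o)\wedge EX(\lambda\wedge o\wedge r)\wedge EX(\lambda\wedge o\wedge\neg r))\big)\\
&\wedge\;GF\big(o\vee\neg Fs\vee(s\wedge X\neg\err)\big)\Big).
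\end{align*}

\begin{theorem}
\label{thm:rep}
The formula $\chi_n$ is satisfiable. Let $M$ be a finite structure all of whose states are reachable from a root satisfying $\chi_n$. Then $M$ exhibits at most $2^{n+17}$ actual $\chi_n$-colours, and $\sw(M)>K$. If $M$ is a tree with up-links then some colour occurs more than $2^{2^n-2n-20}$ times on one branch.
\end{theorem}
\begin{proof}
For satisfiability, add $o$ to the valuations in the standard model of section~\ref{sec:ex}, and let successors in which $o$ holds have either value of $r$. A fullpath with only finitely many $o$ has a suffix on which all answers are right. On that suffix, either the stops cease or $s\wedge X\neg\err$ holds infinitely often.

Now consider $M$. Both conjuncts under the leading $A$ begin with $G$, so they hold on every fullpath of $M$. Restrict valuations to the atoms of $\chi_n$. We claim that states $x$ and $y$ have the same colour if they have the same valuation and the same set of valuations of successors.

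Given a fullpath $\sigma$ from $x$, we can choose $\tau$ from $y$ so that $\tau_1$ has the valuation of $\sigma_1$, and each later $\tau_i$ satisfies $o$ and agrees with $\sigma_i$ on the other atoms. Every subformula of $\chi_n$ is a Boolean combination of formulas of three kinds:
\begin{itemize}
\item formulas containing neither $o$ nor a path quantifier;
\item the atom $o$, and formulas $X\beta$ with $\beta$ propositional; and
\item $\chi_n$ and the displayed subformulas beginning with $EX$, $G$ or $F(o\vee\cdots)$, all of which hold on every fullpath of $M$.
\end{itemize}
The fullpaths $\sigma$ and $\tau$ agree on all of these, so they have the same hue. The claim follows by symmetry.

There are $2^{n+4}$ valuations. Given one, the set of valuations of successors is determined by saying, for each of the eight $\lambda$, which non-empty set of values of $r$ occurs with $\lambda\wedge\neg o$. So there are at most $3^8\cdot2^{n+4}\leq2^{n+17}$ colours.

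Next let $M'$ be the restriction of $M$ to the states where $o$ is false. This is a structure, and $G(\shift\wedge\bigwedge_\lambda EX\lambda)$ holds throughout it. Suppose that $\phi_n$ holds at no state of $M'$. Then every state of $M'$ without $s$ starts a fullpath of $M'$ which satisfies $\err$. Follow one as far as its first stop, step to a state of $M'$ without $s$, and repeat for ever. The resulting fullpath never has $o$ and has infinitely many stops. By Lemma~\ref{lem:err}, $\err$ holds immediately after each of them. This contradicts the second conjunct of $\chi_n$.

So $M'$ is a model of $\phi_n$, and $\sw(M)\geq\sw(M')>K$ by Theorem~\ref{thm:sat}. If $M$ is a tree with up-links then, by Lemma~\ref{lem:sweep}, it has a branch of more than $K$ nodes. Some colour occurs on it more than $K/2^{n+17}$ times.
\end{proof}

Suppose then that nodes are labelled by their actual colours together with some annotation, and that a branch is stopped when an annotated label has recurred too often. For completeness, the threshold times the number of annotations must be doubly exponential, even on inputs with only exponentially many colours. This lends some support to the prediction in \cite{FLL13} that a good repetition check would bring in something like determinisation.

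\section{Complexity and Comparisons}
\label{sec:comp}

Three exponentials is the right number. Any rooted graph with $V$ nodes unfolds into a tree with up-links of at most $V^V$ nodes, by linking back as soon as a node repeats on a branch. Unfolding preserves models and refutations. A satisfiable $\phi$ has a model of size $2^{2^{O(|\phi|)}}$ \cite{FLL13}, and the next lemma gives the corresponding bound for refutations. So Theorems~\ref{thm:sat} and \ref{thm:ref} are tight up to the constant in the top exponent.

\begin{lemma}
Every unsatisfiable $A\theta$ has a refutation with at most $1+2^{2^{|\theta|}}$ nodes.
\end{lemma}
\begin{proof}
Define $\theta$-hues of traces and $\theta$-colours of states in quasi-structures in the obvious way. Having a given colour is expressed by a label. Call a colour \emph{impossible} if it occurs in no honest quasi-structure. Take a static root labelled $\{A\theta\}$ and a step for each impossible colour, with edges from every node to every step. T1, T4 and T5 are immediate. T2 holds since a colour with $\theta$ in all its hues is impossible.

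For T3, suppose that $x$ is honest and none of its successors has an impossible colour. Make a new state with the letter of $x$, whose successors are states of honest quasi-structures having just those colours. The hue of a trace is determined by its first letter and the hue of its tail. So the new state has the colour of $x$, and is therefore honest. Thus the colour of $x$ is not impossible.
\end{proof}

The closest earlier result that we know is due to Finkbeiner and Klein \cite{FK16}. They show that implementations of a PLTL specification can need triple exponentially many simple cycles, by combining a long cycle with forced branching. That idea already points to a bound like Theorem~\ref{thm:sat} for plain trees. It does not address sharing, cross-links or refutations. L\"uck \cite{Luc15} gives lower bounds on the size and depth of models for fragments of CTL.

Several of our tools are borrowed. Comparing the present address with one later on the path is a device familiar from \cite{VS85,KV05}. Exponential costs for structured loops are known for regular expressions \cite{EZ76,GH08} and for reducible flow graphs \cite{CFT03}. In particular, Gruber and Holzer \cite{GH08} obtain size bounds by showing that a connectivity measure is logarithmic in the size, as we do in Lemma~\ref{lem:sweep}. Eliminating parameters one at a time, as in step 3 of Theorem~\ref{thm:short}, is a standard use of substitution. For many modal logics, Hrube\v{s} \cite{Hru07} and Je\v{r}\'abek \cite{Jer09} prove single exponential lower bounds with unrestricted cut, and the latter shows that substitution gives an exponential speed-up. We restrict the cuts and obtain a much larger gap. We know of no earlier triple exponential lower bound for CTL* refutations.

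\section{Conclusion}

We have shown that tree-shaped models, and tree-shaped refutations with linear-time labels, can need triple exponential size. Better loop tests and repetition checks may well help in practice, but within these forms they cannot match the worst case of automata and games. To do so a tableau needs doubly exponentially many cross-links or, for refutations, labels of a new kind.

The short proof of $\neg\psi_n$ suggests what those labels might be. It relies on new quantified formulas under temporal operators, and on parameters standing for an arbitrary address. It would be useful to find controlled versions of these two devices which can be added to a tableau or game without losing the ability to search for proofs.

\end{document}
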